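\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\sib}{\operatorname{sib}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Sparse Linear Structural Equation Models Are Typically Stable under Arbitrary Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a linear structural equation model (LSEM) from an inexact covariance matrix. Sankararaman, Louis and Goyal (2019) asked whether identifiable models are robustly identifiable for most parameters. The known positive results assume a form of diagonal dominance. We answer the question for acyclic graphs of bounded degree without such an assumption. Let the confounding covariances be fixed arbitrarily, and let the edge weights and noise variances be random with bounded density. We prove a dichotomy. If the graph satisfies a max-flow condition, as every bow-free graph does, then with high probability the condition number is polynomial in the number of variables and the magnitudes of the parameters and total effects. Otherwise the model is not even identifiable when the confounding vanishes. In the first case we also give a recovery algorithm with polynomial time and sample complexity. It succeeds on instances where the standard recursion amplifies errors exponentially. Finally, we show that generic identifiability alone does not suffice: there are identifiable graphs of bounded degree on $n$ vertices whose condition number is at least $\exp(n^{0.49})$ for most parameters.
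\end{abstract}

\maketitle

\section{Introduction}

When an experiment cannot be run, causal effects have to be computed from observational data together with a hypothesis about the causal structure. Identification theory tells us when this is possible from the exact distribution. The computation is of use only if it also tolerates the errors that every data set contains.

We study this issue for the \emph{linear structural equation model} (LSEM) \cite{Bollen}. The hypothesis is a mixed graph $G$ on $[n]=\{1,\dots,n\}$, $n\ge2$. Its directed edges are the possible direct effects. We assume that they form an acyclic graph, numbered so that $u\to v$ implies $u<v$. Its bidirected edges $u\leftrightarrow v$ mark the pairs for which confounding cannot be ruled out. The observed vector satisfies
\[
\mathbf X=\Lambda^\top\mathbf X+\eta,\qquad \eta\sim\mathcal N(0,\Omega).
\]
Here $\Lambda$ is supported on the directed edges, and $\Omega\succ0$ is supported on the diagonal and the bidirected edges. The covariance matrix of $\mathbf X$ is
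\begin{equation}\label{eq:sigma}
\Sigma=T^\top\Omega T,\qquad T=(I-\Lambda)^{-1}.
\end{equation}
The entry $T_{uv}$ is the total effect of $u$ on $v$: the sum, over directed paths from $u$ to $v$, of the products of their edge weights. The recovery problem is to find $\Lambda$ from $G$ and $\Sigma$. The matrix $\Omega$ then follows from \eqref{eq:sigma}.

A graph is \emph{generically identifiable} if $\Sigma$ determines $\Lambda$ for almost all parameters. \emph{Robust identifiability} asks in addition that errors in $\Sigma$ be amplified by at most a polynomial factor. The two can differ because identification formulas are recursive. The weights at a vertex are computed from estimates at earlier vertices, and a constant loss per vertex becomes an exponential loss overall. Sankararaman, Louis and Goyal raised the following question.

\begin{question}[Informal, \cite{SLG19}]\label{q:informal}
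Is an identifiable LSEM robustly identifiable at most of its parameter values?
\end{question}

They gave positive answers for bow-free paths \cite{SLG19} and for bow-free graphs of bounded directed degree \cite{SLG22}. Both results assume diagonal dominance of $\Sigma$, which makes the recursion a contraction. We are interested in effects and confounding of arbitrary strength, for which the recursion can be expanding.

\xhdr{Notation.} We write $\pa(v)$, $\ch(v)$ and $\sib(v)$ for the parents, children and siblings (bidirected neighbors) of $v$. A vertex is not its own ancestor. The space $\R^{P}$ consists of the vectors in $\R^n$ supported on $P$, and $z(w)$ is the $w$th coordinate of $z$. Absolute values, maxima and inequalities of vectors are taken coordinatewise. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\op}$ is the spectral norm. Throughout,
\[
K=\text{the largest absolute value of an entry of $\Lambda$, $\Omega$ or $T$},
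\]
so $K\ge1$. We use a condition number that does not refer to any recovery formula.

\begin{definition}[Condition number]
Let $\Sigma'$ denote the covariance matrix of parameters $(\Lambda',\Omega')$ on $G$. Then
\[
\kappa(\Lambda,\Omega)=\limsup_{(\Lambda',\Omega')\to(\Lambda,\Omega),\ \Lambda'\ne\Lambda}\frac{\|\Lambda'-\Lambda\|}{\|\Sigma'-\Sigma\|}\in[0,\infty].
\]
\end{definition}

\begin{definition}[Sparse graphs]\label{def:sparse}
For an integer $\Delta\ge1$, the graph $G$ is \emph{$\Delta$-sparse} if every vertex has
\begin{enumerate}
\item[(i)] at most $\Delta$ parents,
\item[(ii)] at most $\Delta$ siblings among its ancestors, and
\item[(iii)] at most $\Delta$ siblings or at most $\Delta$ children.
\end{enumerate}
\end{definition}

Every graph of maximum degree $\Delta$ is $\Delta$-sparse. The definition also allows vertices with many children, or dense confounding between variables that do not cause one another. It does not restrict the depth of the graph or the size of its bidirected components.

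\begin{definition}[Instrumented graphs]
The graph $G$ is \emph{instrumented} if for every $v$ there are $|\pa(v)|$ vertex-disjoint directed paths that start outside $\sib(v)$ and end in $\pa(v)$. Paths with no edges are allowed.
\end{definition}

This can be checked with $n$ max-flow computations. A graph is \emph{bow-free} if $\pa(v)\cap\sib(v)=\emptyset$ for all $v$. Such a graph is instrumented by paths with no edges. The instrumental variable graph $1\to2\to3$, $2\leftrightarrow3$ is instrumented but not bow-free.

\begin{model}\label{mod}
The model has a parameter $\phi\ge1$.
\begin{enumerate}
\item \textbf{Random parameters.} Call the edge weights $\Lambda_{uv}$ and the noise variances $\Omega_{vv}$ the \emph{smoothed parameters}. The pair $(\Lambda,\Omega)$ has a \emph{$\phi$-smooth} distribution: for every smoothed parameter $\xi$, every measurable function $g$ of all the other parameters, and every $t>0$,
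\[
\Pr[\,|\xi-g|\le t\,]\le2\phi t .
\]
\item \textbf{Perturbation.} The input is a symmetric matrix $\tilde\Sigma$ close to $\Sigma$, chosen by an adversary who knows the parameters.
\end{enumerate}
\end{model}

\begin{remark}
No randomness is required of the confounding. We may fix the off-diagonal entries of $\Omega$ arbitrarily and draw the smoothed parameters independently with densities at most $\phi$, as long as $\Omega\succ0$. The model also covers small random perturbations of a worst-case instance, and the uniform distribution on a convex set of parameters. See Section~\ref{sec:examples}.
\end{remark}

\begin{question}[Formal]\label{q:formal}
For which sparse graphs is $\kappa$ polynomial in $n$, $K$ and $\phi$ with high probability, under every $\phi$-smooth distribution? Does an efficient algorithm attain such a bound?
\end{question}

\subsection{Our Contributions}

We answer Question~\ref{q:formal} completely. Below, $C(\Delta)=2^{c\Delta^3}$ for a suitable absolute constant $c$.

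\begin{theorem}[Stability Result]\label{thm:stable}
Let $G$ be $\Delta$-sparse.
\begin{enumerate}
\item[(a)] If $G$ is instrumented, then for every $\phi$-smooth distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\kappa(\Lambda,\Omega)\le Q:=(nK\phi/\delta)^{C(\Delta)} .
\]
\item[(b)] If $G$ is not instrumented, then for every $\Lambda$ and every diagonal $\Omega$ a whole line of weight matrices is compatible with $\Sigma$, and $\kappa(\Lambda,\Omega)=\infty$.
\end{enumerate}
\end{theorem}

Part (a) is the main result, and part (b) is elementary. Together they say that if a sparse graph is generically identifiable \emph{whatever the confounding covariances are}, then it is robustly identifiable for most parameters. In particular Question~\ref{q:informal} has a positive answer for every sparse bow-free graph. The bound holds globally and is attained efficiently.

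\begin{theorem}[Recovery Result]\label{thm:alg}
In the setting of Theorem~\ref{thm:stable}(a), the following holds with probability at least $1-\delta$. For every symmetric $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|\le1/Q$, Algorithm~\ref{alg} returns $\tilde\Lambda$ with
\[
\|\tilde\Lambda-\Lambda\|\le Q\,\|\tilde\Sigma-\Sigma\| .
\]
If $\tilde\Sigma$ is the covariance matrix of some parameters $(\Lambda',\Omega')$ on $G$, then $\tilde\Lambda=\Lambda'$. The algorithm needs only $G$ and $\tilde\Sigma$, and uses $O(\Delta^2n^5)$ arithmetic operations.
\end{theorem}

The empirical covariance of $N$ samples has $\mathbb E\|\tilde\Sigma-\Sigma\|^2\le2n\|\Sigma\|^2/N$, and $\|\Sigma\|\le(nK)^3$. So $N\ge2n^7K^6Q^2/(\delta\epsilon^2)$ samples give error at most $\epsilon\le1$ with probability $1-2\delta$. Also, all edge weights exceed $\delta/(2\phi n^2)$ in absolute value with probability $1-\delta$. Hence the relative $\ell_\infty$-condition number of \cite{SLG19}, taken for Algorithm~\ref{alg}, is polynomially bounded too.

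Next we show that Question~\ref{q:informal} has a negative answer for general identifiable graphs, even sparse ones, and that the exponent has to grow with $\Delta$.

\begin{theorem}[Instability Result]\label{thm:unstable}\leavevmode
\begin{enumerate}
\item[(a)] For every odd $n\ge3$ there is a generically identifiable $3$-sparse graph with the following property. When all parameters are independent and uniform on suitable intervals that do not depend on $n$, we have $K\le2$, and $\kappa\ge\exp(n^{0.49})$ with probability $1-o(1)$.
\item[(b)] For every $\Delta\ge2$ there are two $\Delta$-sparse bow-free graphs on $\Delta+2$ vertices, one a bow-free path and the other with at most two siblings per vertex, with the following property. There is a parameter point such that, for all small $\sigma>0$, all parameters within entrywise distance $\sigma$ of it have $\kappa\ge c_\Delta\sigma^{-(\Delta-1)}$, where $c_\Delta>0$.
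\end{enumerate}
\end{theorem}

By (b), no exponent below $\Delta-1$ is possible in Theorem~\ref{thm:stable}, and neither (i) nor (ii) can be dropped from Definition~\ref{def:sparse}. We do not know whether (iii) is needed, or whether the exponent can be made polynomial in $\Delta$. Our exponent is far too large to suggest sample sizes in practice. It does not affect the running time.

\subsection{Related work}

\xhdr{Identifiability.} Brito and Pearl \cite{BP} proved that bow-free graphs are generically identifiable. Flow criteria for larger classes were given by Tian \cite{Tian} and by Foygel, Draisma and Drton \cite{FDD}. Being instrumented is a special case of the half-trek criterion of \cite{FDD}, and the linearized equations of Section~\ref{sec:stable} also appear there. Tramontano, Drton and Etesami \cite{TDE} characterize identifiability in non-Gaussian models by a similar condition, with a larger set of allowed starting vertices. D\"orfler et al.\ \cite{DZBL} study the complexity of identification. These works concern exact inputs.

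\xhdr{Stability.} Schulman and Srivastava \cite{SS} introduced condition numbers to causal identification and constructed ill-conditioned semi-Markovian models. Gordon et al.\ \cite{GKSS} proved upper bounds in that setting for small confounded components. The closest works to ours are \cite{SLG19,SLG22}. They bound the error of the recursion of \cite{FDD} under diagonal dominance, and verify this assumption with high probability for particular random models. They permit dense confounding, so their results are not special cases of ours. We require sparsity but no dominance, and we allow every smooth distribution. In this generality the recursion itself is unstable (Remark~\ref{rem:recursion}). The path in Theorem~\ref{thm:unstable}(b) iterates the mechanism of the four-vertex example in \cite{SLG19}.

\xhdr{Estimation.} The RICF algorithm \cite{RICF} is a local method for the likelihood of a bow-free model. Mareis, Sturma and Drton \cite{MSD} develop semiparametric inference for half-trek estimators. Asiaee et al.\ \cite{APOL} treat sparse confounding with an unknown graph. Their statistical results are for a fixed number of variables, and their algorithm is guaranteed to succeed from a nearby starting point. Ghoshal and Honorio \cite{GH} obtain polynomial time and sample bounds for uncorrelated noise.

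\xhdr{Techniques.} Model~\ref{mod} follows the smoothed analysis of Spielman and Teng \cite{ST}. Section~\ref{sec:random} uses quantitative forms of an idea of Flanders \cite{Flanders}: where a family of matrices has locally constant rank, its derivatives map the kernel into the image. It also uses the standard device of a maximum-volume basis.

\section{Sparse Instrumented Graphs --- Stable Instances}\label{sec:stable}

In this section we derive Theorem~\ref{thm:stable} from four deterministic properties of the parameters. Section~\ref{sec:random} shows that random parameters have these properties.

For a symmetric matrix $M$, let $\Pi(M)$ be the vector of entries $M_{uw}$ over the non-sibling pairs $u<w$. Define
\[
F(\Lambda',\tilde\Sigma)=\Pi\big((I-\Lambda')^\top\tilde\Sigma(I-\Lambda')\big).
\]
It vanishes when $\tilde\Sigma$ is the covariance matrix of some $(\Lambda',\Omega')$. For $D$ supported on the directed edges,
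\begin{equation}\label{eq:expand}
F(\Lambda+D,\tilde\Sigma)=r-\tilde JD+q(D,D),
\end{equation}
where
\begin{align*}
r&=\Pi\big((I-\Lambda)^\top(\tilde\Sigma-\Sigma)(I-\Lambda)\big),\\
\tilde JD&=\Pi\big((I-\Lambda)^\top\tilde\Sigma D+D^\top\tilde\Sigma(I-\Lambda)\big),\\
q(D,D')&=\tfrac12\Pi\big(D^\top\tilde\Sigma D'+D'^\top\tilde\Sigma D\big).
\end{align*}
Write $J$ for $\tilde J$ when $\tilde\Sigma=\Sigma$. Let $x_u\in\R^{\pa(u)}$ be the $u$th column of $D$, and put
\[
z_u=Tx_u,\qquad y_u=\Omega z_u .
\]
The vector $z_u$ is supported on the ancestors of $u$. Since $(I-\Lambda)^\top\Sigma=\Omega T$,
\begin{equation}\label{eq:J}
(JD)_{uw}=y_w(u)+y_u(w).
\end{equation}
A superscript $j$, as in $F^j$ and $J^j$, means that only the pairs $u<w\le j$ are kept. These involve only the first $j$ columns of $D$.

Let $G$ be $\Delta$-sparse. We define a matrix $L$ and sets $\Gamma(h)$ as follows. If $h$ has at most $\Delta$ siblings, row $h$ of $L$ is row $h$ of $\Omega$, and $\Gamma(h)=\{h\}\cup\sib(h)$. Otherwise it is row $h$ of $I-\Lambda$, and $\Gamma(h)=\{h\}\cup\ch(h)$. In both cases the row is supported on $\Gamma(h)$, and $|\Gamma(h)|\le2\Delta$.

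\begin{definition}[Regular parameters]\label{def:regular}
Let $0<\theta\le(2nK)^{-2}$. The parameters are \emph{$\theta$-regular} if (R1)--(R3) hold for every vertex $v$ and every nonzero $x\in\R^{\pa(v)}$, with $z=Tx$ and $y=\Omega z$, and (R4) holds.
\begin{enumerate}
\item[(R1)] Some $w\notin\sib(v)$ has $|z(w)|\ge\theta\|x\|$ and $|y(w)|\ge\theta\|x\|$.
\item[(R2)] At most $\Delta$ vertices $w$ have $|y(w)|<\theta|z(w)|$.
\item[(R3)] If $z(u)\ne0$, then for every $\bar x\in\R^{\pa(u)}$ there is $x'\in\R^{\pa(v)}$ with
\[
|T\bar x-Tx'|\le\frac{\|\bar x\|}{\theta\,|z(u)|}\,|z| .
\]
\item[(R4)] If $|H|\le2\Delta^2$, then $\|L_{H,H}\,\zeta\|_\infty\ge\theta\|\zeta\|$ for all $\zeta\in\R^H$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:main}
Let $G$ be $\Delta$-sparse and let the parameters be $\theta$-regular. Put
\[
\varepsilon=\theta^{\,3\cdot20^{9\Delta^3}},\qquad \mu=\varepsilon/\sqrt n .
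\]
Then $\|J^jD\|\ge\mu\|D\|$ for every $j$ and every $D$ supported on the directed edges within $[j]$.
\end{lemma}

The idea is as follows. If $JD$ is tiny, then \eqref{eq:J} is a symmetry. Whenever $z_u$ is large at a typical ancestor $w$ of $u$, the vector $z_w$ must be large at one of the few siblings of $u$. We walk backwards through the graph, keeping a set of marked vertices. Property (R1) always lets the walk continue, and the symmetry forces each move to use up a vertex from a short list attached to the marks. When the walk would leave the region covered by the marks, we add a mark. By (R3), each new mark adds a dimension to a subspace of one fixed space $\R^{\pa(v)}$. So there are few marks and few moves, which is a contradiction.

We set up two helper lemmas. Suppose that Lemma~\ref{lem:main} fails for $j$ and $D$. Scale $D$ so that $\max_u\|x_u\|=1$, and fix $v\le j$ with $\|x_v\|=1$. Then $\|D\|\le\sqrt n$, so
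\begin{equation}\label{eq:sym}
|y_w(u)+y_u(w)|\le\varepsilon\qquad\text{for all distinct non-siblings }u,w\le j .
\end{equation}
All vertices to which we apply \eqref{eq:sym} will be $v$ or ancestors of $v$. We will often use that the rows of $T$, $\Omega$, $\Omega T$ and $L$ have $\ell_1$-norm at most $(nK)^2\le1/\theta$, and that $\theta\le1/16$.

Let $\Ex(u)$, the \emph{exceptional set} of $u$, consist of the ancestors $w$ of $u$ such that $w\in\sib(u)$ or $|y_u(w)|<\theta|z_u(w)|$. By (ii) and (R2), $|\Ex(u)|\le2\Delta$.

\begin{lemma}\label{lem:sym}
Let $u\le j$ and $\alpha\ge2\varepsilon/\theta$.
\begin{enumerate}
\item[(a)] If $\|x_u\|\ge\alpha$, then some $w$ has $|z_u(w)|\ge\theta\alpha$ and $\|x_w\|\ge\theta^3\alpha$.
\item[(b)] If $|z_u(w)|\ge\alpha$ and $w\notin\Ex(u)$, then $\|x_w\|\ge\theta^3\alpha$, and $|z_w(s)|\ge\theta^3\alpha$ for some $s\in\Ex(u)$.
\end{enumerate}
\end{lemma}

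\begin{proof}
In (a), take $w$ from (R1). In both parts $w$ is an ancestor of $u$, is not a sibling of $u$, and has $|y_u(w)|\ge\theta\alpha$. By \eqref{eq:sym}, $|y_w(u)|\ge\theta\alpha/2\ge\theta^2\alpha$. Hence $\|x_w\|\ge\theta^3\alpha$. Since $y_w(u)=\sum_s\Omega_{us}z_w(s)$, some $s$ with $\Omega_{us}\ne0$ has $|z_w(s)|\ge\theta^3\alpha$. This $s$ is an ancestor of $w$, and hence of $u$. It is therefore a sibling of $u$ and lies in $\Ex(u)$.
\end{proof}

For a nonempty set $A\subseteq[j]$ of marks and a subspace $W\subseteq\R^{\pa(v)}$, define the vectors and sets
\[
f_A=\max_{a\in A}|z_a|,\qquad g_W=\max_{x\in W,\ \|x\|=1}|Tx|,\qquad \Ex(A)=\bigcup_{a\in A}\Ex(a),\qquad B(A)=\bigcup_{h\in\Ex(A)}\Gamma(h).
\]
Note that $\Ex(A)\subseteq B(A)$. A \emph{state at scale $t$}, where $0<t\le\theta$, is a triple $(A,W,w)$ with $\dim W=|A|$ and
\begin{equation}\label{eq:state}
t\,f_A\le g_W\le t^{-1}f_A,\qquad f_A(w)\ge t,\qquad \|x_w\|\ge t .
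\end{equation}
In every state $|A|\le\Delta$. Hence $|\Ex(A)|\le2\Delta^2$ and $|B(A)|\le4\Delta^3$.

\begin{lemma}\label{lem:step}
Let $(A,W,w)$ be a state at scale $t$, and suppose $\varepsilon\le t^{20}$. Then there is a state at scale $t^{20}$ of one of two kinds.
\begin{itemize}
\item \emph{Move:} $(A,W,s)$, where $s<w$ and at least one of $s,w$ lies in $B(A)$.
\item \emph{Mark:} $(A\cup\{w\},W',w)$, where $w\notin A$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f=f_A$ and $g=g_W$, and let $H=\{h\in\Ex(A):\|x_h\|<t^7\}$.

\emph{Step 1: there is $s\notin H$ with $|z_w(s)|\ge t^7$, such that $s$ or $w$ lies in $B(A)$.}

If $w\in B(A)$, Lemma~\ref{lem:sym}(a) gives $s$ with $|z_w(s)|\ge t^2$ and $\|x_s\|\ge t^4$, and we are done.

Now let $w\notin B(A)$, and suppose that $|z_w(s)|<t^7$ for all $s\in B(A)\setminus H$. Choose $a\in A$ with $|z_a(w)|\ge t$. As $w\notin\Ex(a)$, Lemma~\ref{lem:sym}(b) gives $s_0\in\Ex(a)$ with $|z_w(s_0)|\ge t^4$. Then $s_0\in H$. So the restriction $\zeta$ of $z_w$ to $H$ has $\|\zeta\|\ge t^4$.

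Let $h\in H$, and note that $w\notin\Gamma(h)$. If row $h$ of $L$ comes from $\Omega$, then $h$ and $w$ are distinct non-siblings, and \eqref{eq:sym} gives
\[
|(Lz_w)(h)|=|y_w(h)|\le\varepsilon+\|x_h\|/\theta\le2t^6 .
\]
If it comes from $I-\Lambda$, then $w$ is not a child of $h$, so $(Lz_w)(h)=x_w(h)=0$. In either case the coordinates in $\Gamma(h)\setminus H$ contribute at most $t^7/\theta\le t^6$ to $(Lz_w)(h)$. Therefore
\[
\|L_{H,H}\,\zeta\|_\infty\le3t^6<t^5\le\theta\|\zeta\|,
\]
contradicting (R4). This completes Step 1. Since $z_w(s)\ne0$, we have $s<w$.

\emph{Step 2: if $f(s)\ge t^{16}$, we move.} Only the bound on $\|x_s\|$ needs checking. Since $s\notin H$, either $\|x_s\|\ge t^7$ or $s\notin\Ex(A)$. In the second case Lemma~\ref{lem:sym}(b), applied to a mark $a$ with $|z_a(s)|\ge t^{16}$, gives $\|x_s\|\ge t^{19}$.

\emph{Step 3: if $f(s)<t^{16}$, we mark.} Here $w\notin A$, because $|z_w(s)|>f(s)$. By \eqref{eq:state} there is a unit vector $x\in W$ with $|(Tx)(w)|\ge t^2$. Apply (R3) to $x$, with $u=w$ and $\bar x=x_w$. We get $x'\in\R^{\pa(v)}$ with
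\[
|z_w-Tx'|\le t^{-3}g .
\]
The entries of $|z_w|$ and $g$ are at most $t^{-1}$, so $\|Tx'\|_\infty\le t^{-5}$. Then (R1) gives $\|x'\|\le t^{-6}$. Let $e$ be the component of $x'$ orthogonal to $W$. We have $|T(x'-e)|\le t^{-6}g$, and hence
\begin{equation}\label{eq:newdir}
|z_w-Te|\le t^{-7}g .
\end{equation}
Evaluate this at $s$, where $g(s)\le t^{15}$. It gives $|(Te)(s)|\ge t^7-t^8\ge t^8$. Thus
\[
t^9\le\|e\|\le t^{-6}.
\]
Put $A'=A\cup\{w\}$ and $W'=W\oplus\R e$. Then $\dim W'=|A'|$, and coordinatewise
\[
f_{A'}=\max(f,|z_w|),\qquad g_{W'}=\big(g^2+|Te|^2/\|e\|^2\big)^{1/2}.
\]
By \eqref{eq:state} and \eqref{eq:newdir},
\begin{align*}
g_{W'}&\le g+t^{-9}\big(|z_w|+t^{-7}g\big)\le t^{-18}f_{A'},\\
f_{A'}&\le\max\big(t^{-1}g,\ |Te|+t^{-7}g\big)\le t^{-8}g_{W'} .
\end{align*}
So $(A',W',w)$ is a state at scale $t^{20}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Lemma~\ref{lem:sym}(a), with $u=v$ and $\alpha=1$, gives $w$ such that $(\{v\},\R x_v,w)$ is a state at scale $\theta^3$. By the choice of $\varepsilon$ we can apply Lemma~\ref{lem:step} to it $9\Delta^3$ times in succession. At most $\Delta-1$ of the steps are marks, so more than $8\Delta^3$ are moves.

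Let $A$ be the final set of marks. The set of marks only grows, so every move starts or ends in $B(A)$. Each move goes to a strictly smaller vertex, and a mark keeps the current vertex. Hence a vertex is an endpoint of at most two moves. There are thus at most $2|B(A)|\le8\Delta^3$ moves, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

(a) By Theorem~\ref{thm:regular} below, with probability at least $1-\delta$ the parameters are $\theta$-regular with $1/\theta\le(nK\phi/\delta)^{O(\Delta^4)}$. So Lemma~\ref{lem:main} holds with
\begin{equation}\label{eq:mu}
1/\mu\le(nK\phi/\delta)^{2^{O(\Delta^3)}} .
\end{equation}
Let $(\Lambda',\Omega')\to(\Lambda,\Omega)$, and apply \eqref{eq:expand} with $\tilde\Sigma=\Sigma'$ and $D=\Lambda'-\Lambda$. The left side is zero, so
\[
(\mu-o(1))\|D\|\le\|r\|\le(nK)^2\|\Sigma'-\Sigma\| .
\]
Hence $\kappa\le(nK)^2/\mu\le Q$.

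(b) Let the path condition fail at $v$. By Lemma~\ref{lem:LGV}, the submatrix of $T$ with rows $[n]\setminus\sib(v)$ and columns $\pa(v)$ has rank less than $|\pa(v)|$. So there is a nonzero $x\in\R^{\pa(v)}$ such that $z=Tx$ is supported on $\sib(v)$. For $t\in\R$, subtract $tx$ from column $v$ of $\Lambda$. The same vector $\mathbf X$ satisfies the new equations, with $\eta_v$ replaced by $\eta_v+tz^\top\eta$. Since $\Omega$ is diagonal, the covariance of this variable with $\eta_w$, $w\ne v$, is $tz(w)\Omega_{ww}$. This vanishes unless $w\in\sib(v)$. The new noise covariance is congruent to $\Sigma$, so it is positive definite. We have found valid parameters, continuous in $t$, with the same $\Sigma$. \qed

\section{Instability Examples}

In this section we prove Theorem~\ref{thm:unstable}. We first show that for every nonzero $D$ supported on the directed edges,
\begin{equation}\label{eq:lower}
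\kappa(\Lambda,\Omega)\ge\frac{\|D\|}{\sqrt2\,\|T\|_{\op}^2\,\|JD\|}.
\end{equation}
Let $Y=\Omega TD$. The derivative of $\Sigma$ in the direction $(D,\dot\Omega)$ is $T^\top(Y+Y^\top+\dot\Omega)T$. Choose $\dot\Omega$ to cancel $Y+Y^\top$ on the diagonal and on the bidirected edges. The middle factor then has norm $\sqrt2\|JD\|$, which proves \eqref{eq:lower}.

\xhdr{An identifiable graph that is typically unstable.} Let $n=2\ell+1$, with vertices $a_1,\dots,a_\ell$ and $b_0,\dots,b_\ell$. The edges are $a_i\to b_i$, and $a_i\leftrightarrow b_k$ for $|i-k|\le1$. Draw the weights uniformly from $[-1,1]$, the variances from $[1,2]$ and the confounding covariances from $[-\frac14,\frac14]$. Then $\Omega\succeq I/4$, $T=I+\Lambda$, $\|T\|_{\op}\le2$ and $K\le2$.

Let $\xi_i=D_{a_ib_i}$. By \eqref{eq:J}, the only entries of $JD$ that can be nonzero belong to the pairs $(b_i,b_{i+1})$. They are
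\[
\Omega_{a_1b_0}\xi_1\qquad\text{and}\qquad \Omega_{a_{i+1}b_i}\xi_{i+1}+\Omega_{a_ib_{i+1}}\xi_i\quad(1\le i<\ell).
\]
The variables $\mathbf X_{a_i}$ are uncorrelated, so $q(D,D)=0$ for $\tilde\Sigma=\Sigma$, and $F(\Lambda+D,\Sigma)=-JD$. Hence $\Sigma$ determines $\Lambda$ whenever all $\Omega_{a_{i+1}b_i}$ are nonzero, and the graph is generically identifiable.

Take $\xi_1=1$, and choose $\xi_2,\dots,\xi_\ell$ so that all entries but the first vanish. Then $\|JD\|\le1/4$, and \eqref{eq:lower} gives $\kappa\ge\max_i|\xi_i|/\sqrt2$. The sequence $\log|\xi_i|$ is a random walk with i.i.d.\ increments $\log|\Omega_{a_ib_{i+1}}|-\log|\Omega_{a_{i+1}b_i}|$, which have mean zero and variance two. By Donsker's theorem, $\max_i\log|\xi_i|/\sqrt\ell$ converges in law to an almost surely positive variable. This proves part (a).

\medskip
For part (b), let $n=\Delta+2$. Implied constants may now depend on $\Delta$. In each example we find, for all parameters within $\sigma$ of a base point, a matrix $D$ with $\|D\|\ge1$ and $\|JD\|=O(\sigma^{n-3})$. By \eqref{eq:lower} this suffices.

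\xhdr{Many siblings.} Take the path $1\to\dots\to n$, and let all nonconsecutive pairs be siblings. At the base point all weights are $1$. Also $\Omega_{11}=n$, the other variances are $1$, $\Omega_{1i}=-1$ for $i\ge3$, and the other covariances vanish. This matrix is positive definite, since the Schur complement of its identity block is $2$. Put $M=\Omega T$. Within $\sigma$ of the base point,
\[
M_{ii}=O(\sigma),\qquad M_{i+1,i-1}=-1+O(\sigma)\qquad(3\le i<n).
\]
Let $\xi_i=D_{i-1,i}$. The entries of $JD$ are $M_{11}\xi_2$ and $M_{ii}\xi_{i+1}+M_{i+1,i-1}\xi_i$ for $2\le i<n$. Set $\xi_2=0$ and $\xi_n=1$, and solve backwards so that the entries with $i\ge3$ vanish. The only remaining entry is $M_{22}\xi_3=O(\sigma^{n-3})$.

\xhdr{Many parents.} Let the bidirected edges be $1\leftrightarrow2$ and all $i\leftrightarrow i+2$, and let $u\to w$ for all other pairs $u<w$. At the base point the variances are $1$ and the bidirected edges have covariance $1/3$. For $v\ge4$, let $R^v$ be the Schur complement of $\Omega_{[v-3],[v-3]}$ in $\Omega_{[v-1],[v-1]}$. It is indexed by $\{v-2,v-1\}$. Put
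\[
d_v=R^v_{v-1,v-1}+\Lambda_{v-2,v-1}R^v_{v-1,v-2}.
\]
The bidirected edges within $[v-1]$ form a path with ends $v-2$ and $v-1$. The inverse of a positive definite tridiagonal matrix with nonzero off-diagonal entries has a nonzero corner entry. So $(R^v)^{-1}$, and hence $R^v$, is not diagonal at the base point. We can therefore choose base weights with $d_v=0$ for $4\le v\le n$. Within $\sigma$ of this point, $d_v=O(\sigma)$.

Given $\xi_3,\dots,\xi_n$, put $z_1=z_2=0$. For $v\ge3$ define $z_v\in\R^{[v-1]}$ by
\[
z_v(v-1)=\xi_v,\qquad z_v(v-2)=\Lambda_{v-2,v-1}\xi_v,\qquad (\Omega z_v)(w)=0\quad(w\le v-3).
\]
Then $x_v=(I-\Lambda)z_v$ is supported on $[v-1]\setminus\{v-2\}=\pa(v)$, and $x_v(v-1)=\xi_v$. This defines $D$. For $w\le v-3$ both $y_v(w)$ and $y_w(v)$ vanish. The remaining entries of $JD$ are $\Omega_{22}\xi_3$ and $d_v\xi_v+\Omega_{v,v-2}\xi_{v-1}$ for $v\ge4$. Set $\xi_n=1$ and solve backwards so that the latter vanish. Then $\|JD\|=O(\sigma^{n-3})$. \qed

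\section{When are random instances regular?}\label{sec:random}

In this section we show that all instances of Model~\ref{mod} on sparse instrumented graphs are regular with high probability. We then give examples of smooth distributions. Put
\[
m=2\Delta^2,\qquad \tau=\frac{\delta}{2\phi n^{6m}},\qquad \theta=\Big(\frac{\tau}{2nK}\Big)^{2m}.
\]

\begin{theorem}\label{thm:regular}
Let $G$ be $\Delta$-sparse and instrumented. Under every $\phi$-smooth distribution, the parameters are $\theta$-regular with probability at least $1-\delta$.
\end{theorem}

Let $\mathcal M$ be the set of minors of order at most $m$ of the $2n\times n$ matrix $\binom{T}{\Omega T}$ and of the matrix $L$, viewed as polynomials in the parameters. These minors can be exponentially small. We compare each with its own derivatives. For a set $S$ of smoothed parameters, $\partial_S$ denotes differentiation once in each member of $S$.

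\begin{lemma}\label{lem:minors}
Every $p\in\mathcal M$ is affine in each smoothed parameter. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
|\partial_Sp|\le\tau^{-|S|}\,|p|\qquad\text{for all }p\in\mathcal M\text{ and }|S|\le m .
\end{equation}
\end{lemma}

\begin{proof}
Write $e_a$ for the $a$th unit vector. A directed path uses an edge $a\to u$ at most once. So $T$ is affine in $\Lambda_{au}$, with
\begin{equation}\label{eq:dT}
\partial T/\partial\Lambda_{au}=(Te_a)(e_u^\top T).
\end{equation}
Thus changing one smoothed parameter by $h$ changes each of the two matrices by $h$ times a fixed matrix of rank at most one. The minors are therefore affine in $h$.

Fix $p$, a set $S$ with $|S|<m$, and a smoothed parameter $\xi\notin S$. Write $\partial_Sp=\alpha+\beta\xi$, where $\alpha$ and $\beta$ do not depend on $\xi$. The event $|\partial_Sp|<\tau|\partial_\xi\partial_Sp|$ means that $\beta\ne0$ and $|\xi+\alpha/\beta|<\tau$. It has probability at most $2\phi\tau$. There are at most $(2^m+1)n^{2m}\cdot n^{2m}\le n^{6m}$ triples $(p,S,\xi)$. If none of these events occurs, \eqref{eq:good} follows by induction on $|S|$.
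\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We show that \eqref{eq:good} implies (R1)--(R4). Fix $v$ and a nonzero $x\in\R^P$, where $P=\pa(v)$. Let $k=|P|$, $z=Tx$ and $y=\Omega z$.

\xhdr{Property (R1).} Take the disjoint paths that instrument $v$, and shorten each so that it starts at its last vertex outside $\sib(v)$. Let $U$ be the set of starting vertices and $S$ the set of weights on the shortened paths. The heads of their edges are distinct, and each is a sibling and an ancestor of $v$. So $|S|\le\Delta$.

A system of disjoint paths from $U$ onto $P$ that uses all these edges must be this system. Indeed, by disjointness its path from a vertex of $U$ follows the given edges to a vertex of $P$. It ends there, because every vertex of $P$ ends some path. Lemma~\ref{lem:LGV} now gives $\partial_S\det T_{U,P}=\pm1$.

Suppose that (R1) fails. For each $w\in U$, choose row $w$ of $T$ if $|z(w)|<\theta\|x\|$, and row $w$ of $\Omega T$ otherwise. Restricted to the columns $P$, these rows form a $k\times k$ matrix $M$ with $\|Mx\|_\infty<\theta\|x\|$. Differentiating $\det M$ in $\Omega_{ww}$ replaces row $w$ of $\Omega T$ by row $w$ of $T$. So some derivative of $\det M$ of order at most $2\Delta\le m$ equals $\pm1$. By \eqref{eq:good}, $|\det M|\ge\tau^m$. This contradicts Lemma~\ref{lem:det}.

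\xhdr{Property (R2).} Suppose that $|y(w)|<\theta|z(w)|$ for all $w$ in a set $U$ of size $k$. For $h\in\R^U$ put
\[
M(h)=\big((\Omega+\operatorname{diag}h)\,T\big)_{U,P}.
\]
The point $h^*$ with $h^*(w)=-y(w)/z(w)$ lies in the open cube $\|h\|_\infty<\theta$ and satisfies $M(h^*)x=0$. Let $p(h)$ be any minor of $M(h)$. On this cube, Taylor expansion and \eqref{eq:good} give
\[
|p(h)-p(0)|\le\big((1+\theta/\tau)^k-1\big)|p(0)|\le\tfrac23|p(0)|,
\]
since $\theta/\tau\le1/(2k)$. So $p(h)=0$ if and only if $p(0)=0$, and $M(h)$ has constant rank on the cube. Hence $x$ extends near $h^*$ to a smooth family $x(h)$ with $M(h)x(h)=0$. Differentiating in $h(w)$ at $h^*$ gives
\[
z(w)\,e_w=-M(h^*)\,\frac{\partial x}{\partial h(w)}\qquad(w\in U).
\]
Each $z(w)$ is nonzero, so the square matrix $M(h^*)$ is surjective. This contradicts $M(h^*)x=0$. Thus fewer than $k\le\Delta$ vertices satisfy the inequality.

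\xhdr{Property (R3).} For $\epsilon>0$ let $\rho(i)=|z(i)|+\epsilon$. Choose a set $U$ of $k$ rows that maximizes
\[
|\det T_{U,P}|\Big/\prod_{i\in U}\rho(i).
\]
The maximum is positive, since $\det T_{P,P}=1$. Let $N=T_{[n],P}\,T_{U,P}^{-1}$. With $U$ held fixed, this is a rational function of $\Lambda$. Its rows in $U$ are constant unit vectors. For $w\notin U$, Cramer's rule gives $N_{wi}=\pm\det T_{U-i+w,P}/\det T_{U,P}$. By maximality, and by \eqref{eq:good} with the quotient rule,
\begin{equation}\label{eq:N}
|N_{wi}|\,\rho(i)\le\rho(w),\qquad |\partial_\xi N_{wi}|\le(2/\tau)\,|N_{wi}|
\end{equation}
for all $w$, all $i\in U$ and every edge weight $\xi$.

With $x$ held fixed, differentiate the identity $Tx=N\,(Tx)_U$ in $\Lambda_{au}$, where $a\in\pa(u)$. By \eqref{eq:dT},
\[
z(u)\,Te_a=\frac{\partial N}{\partial\Lambda_{au}}\,z_U+z(u)\,N\,(Te_a)_U .
\]
Multiply by $\bar x(a)$ and sum over $a$. With $x'=T_{U,P}^{-1}(T\bar x)_U\in\R^P$ we obtain
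\[
z(u)\,(T\bar x-Tx')=\sum_{a\in\pa(u)}\bar x(a)\,\frac{\partial N}{\partial\Lambda_{au}}\,z_U .
\]
By \eqref{eq:N}, the right side is coordinatewise at most $(2n^2/\tau)\|\bar x\|\rho\le\|\bar x\|\rho/\theta$ in absolute value. Let $\epsilon\to0$ along a sequence on which $U$, and hence $x'$, is constant. This gives (R3).

\xhdr{Property (R4).} Differentiate $\det L_{H,H}$ in $\Omega_{hh}$ for every $h\in H$ whose row comes from $\Omega$. The result is a principal minor of $I-\Lambda$, possibly empty, and so equals $1$. By \eqref{eq:good}, $|\det L_{H,H}|\ge\tau^m$. Now apply Lemma~\ref{lem:det}.
\end{proof}

\subsection{Distributions that satisfy Model~\ref{mod}}\label{sec:examples}

In the following examples both $\phi$ and $K$ are controlled.

\xhdr{Independent weights.} Let $k\ge1$ be the largest in-degree, and draw the weights uniformly from $[-h,h]$ with $h\le\sqrt{3/k}$. Fix any $\Omega^0\succeq0$ with the required zero pattern, and add independent uniform $[0,1]$ variables to its diagonal. Then $\phi=\max(1,1/(2h))$. The weights of distinct paths with the same ends are uncorrelated, so
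\[
\mathbb E\|T\|^2\le n\sum_{\ell<n}(kh^2/3)^\ell\le n^2 .
\]
Thus the entries of $T$ are at most $n/\sqrt\delta$ with probability $1-\delta$.

\xhdr{Perturbed worst-case instances.} Start from any parameters, with entry bound $K_0$. Add independent uniform $[0,\sigma]$ variables to the weights and the variances, where $\sigma\le1/(2n^2K_0)$. Then $\phi=1/\sigma$, and a Neumann series gives $K\le2nK_0$.

\xhdr{Most parameters by volume.} Take the uniform distribution on a bounded convex set of parameters of dimension $d\le n^2$ that contains a ball of radius $\varrho$. The length of the chords in a coordinate direction is a concave function on the projection along that direction, and its maximum is at least $2\varrho$. So the volume of the set is at least $2\varrho/d$ times that of the projection, and we may take $\phi=\max(1,d/(2\varrho))$. For example, the set
\[
\{(\Lambda,\Omega):\ \|\Lambda\|_{\op}\le1-1/n,\ 0\prec\Omega\preceq I\}
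\]
has $\varrho\ge1/4$ and $K\le n$. On a $\Delta$-sparse instrumented graph, all but a $\delta$ fraction of its volume has $\kappa\le(2n^4/\delta)^{C(\Delta)}$.

\section{General Procedure for Parameter Recovery}

In this section we prove Theorem~\ref{thm:alg}. Lemma~\ref{lem:main} uses all the equations $F=0$, including those that are redundant for exact identification. These equations are quadratic. We solve them by adding one vertex at a time and correcting all earlier estimates after each addition, so that errors cannot accumulate.

\begin{algo}\label{alg}
The input is $G$ and $\tilde\Sigma$. Start with $\tilde\Lambda=0$. For $j=2,\dots,n$, do the following.
\begin{enumerate}
\item \textbf{Extend.} Keeping the earlier columns fixed, choose column $j$ of $\tilde\Lambda$ in $\R^{\pa(j)}$ to minimize $\|F^j(\tilde\Lambda,\tilde\Sigma)\|$.
\item \textbf{Correct.} Take one Gauss--Newton step on all edge weights within $[j]$. That is, replace them by the minimizer of the norm of the linearization of $F^j(\cdot,\tilde\Sigma)$ at the current $\tilde\Lambda$.
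\end{enumerate}
Return $\tilde\Lambda$.
\end{algo}

Both steps are linear least-squares problems, because $F^j$ is affine in each single column. The next lemma holds for every acyclic mixed graph.

\begin{lemma}\label{lem:alg}
Suppose that the conclusion of Lemma~\ref{lem:main} holds with some $\mu\in(0,1]$. Let $\beta=10(nK)^4/\mu$, and suppose $\gamma:=\|\tilde\Sigma-\Sigma\|\le\beta^{-11}$. Then all minimizers in Algorithm~\ref{alg} are unique, and $\|\tilde\Lambda-\Lambda\|\le4\beta^2\gamma$. If $F(\Lambda',\tilde\Sigma)=0$ for a weight matrix $\Lambda'$, then $\tilde\Lambda=\Lambda'$.
\end{lemma}

\begin{proof}
Consider round $j$. We keep only the first $j$ columns and the pairs within $[j]$, and drop the superscript. We have $\|I-\Lambda\|_{\op}\le nK$ and $\|\tilde\Sigma\|_{\op}\le2(nK)^3$. Also $\|(\tilde J-J)D\|\le2nK\gamma\|D\|\le\mu\|D\|/2$. So the terms of \eqref{eq:expand} satisfy
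\[
\|r\|\le\beta\gamma,\qquad \beta^{-1}\|D\|\le\|\tilde JD\|\le\beta\|D\|,\qquad \|q(D,D')\|\le\beta\|D\|\|D'\| .
\]
Define the linear map $\mathcal A_D(D')=\tilde JD'-2q(D,D')$. If $\|D\|\le1/(4\beta^2)$, then $\|\mathcal A_D(D')\|\ge\|D'\|/(2\beta)$. In that case the minimizer $D'$ of $\|b-\mathcal A_D(D')\|$ over any subspace is unique, and
\begin{equation}\label{eq:ls}
\|D'\|\le2\beta\|b\| .
\end{equation}

Put $\rho=4\beta^2\gamma$. Assume by induction that the error $D_0$ in the first $j-1$ columns has norm at most $\rho$. This is trivial for $j=2$. If $D_1$ is supported on column $j$, then $q(D_1,D_1)=0$. So the first step minimizes the norm of
\[
\big(r-\tilde JD_0+q(D_0,D_0)\big)-\mathcal A_{D_0}(D_1).
\]
The bracket has norm at most $3\beta\rho$, so $\|D_1\|\le6\beta^2\rho$ by \eqref{eq:ls}. The error $D=D_0+D_1$ after this step has $\|D\|\le28\beta^4\gamma$. Since $\beta\ge10$, it follows that $\|D\|\le1/(4\beta^2)$ and $\|D\|^2\le\gamma$.

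By \eqref{eq:expand}, the linearization at $\Lambda+D$, evaluated at $\Lambda+D'$, is
\[
\big(r-q(D,D)\big)-\mathcal A_D(D').
\]
By \eqref{eq:ls}, the error after the second step is at most $2\beta(\beta\gamma+\beta\gamma)=\rho$. This completes the induction.

Finally, let $F(\Lambda',\tilde\Sigma)=0$, and suppose that the first $j-1$ columns of $\tilde\Lambda$ and $\Lambda'$ agree. Column $j$ of $\Lambda'$ has residual zero, so it is the unique minimizer in the first step. The second step then changes nothing. By induction $\tilde\Lambda=\Lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Combine Theorem~\ref{thm:regular} with Lemmas~\ref{lem:main} and~\ref{lem:alg}. By \eqref{eq:mu}, $\beta^{11}\le Q$ if the constant $c$ is large enough. The algorithm solves fewer than $2n$ least-squares problems, each with at most $n^2$ equations and $\Delta n$ unknowns. This takes $O(\Delta^2n^5)$ operations.
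\end{proof}

\begin{remark}\label{rem:recursion}
The usual recursion does not satisfy Theorem~\ref{thm:alg}. On a bow-free path it reads \cite{FDD,SLG19}
\[
\Lambda_{12}=\frac{\Sigma_{12}}{\Sigma_{11}},\qquad
\Lambda_{i,i+1}=\frac{\Sigma_{i,i+1}-\Lambda_{i-1,i}\Sigma_{i-1,i+1}}{\Sigma_{ii}-\Lambda_{i-1,i}\Sigma_{i-1,i}} .
\]
Let the bidirected edges be $i\leftrightarrow i+2$, so that the graph is $2$-sparse. For $i\ge3$, the derivative of the right side in $\Lambda_{i-1,i}$ at the true parameters is
\[
-\,\Omega_{i-1,i+1}\big/\big(\Omega_{ii}+\Lambda_{i-2,i-1}\Lambda_{i-1,i}\Omega_{i-2,i}\big).
\]
Take unit variances, confounding covariances $1/4$, and weights that repeat the pattern $2,-2,\frac18$. Then every third denominator vanishes. In a small enough box of constant radius around this point, $K$ is bounded, and any three consecutive derivatives have product at least $2$ in absolute value. So almost everywhere in the box, the recursion amplifies a small error in $\Sigma_{11}$ exponentially in $n$. Algorithm~\ref{alg} has polynomial error amplification on all but a $1/n$ fraction of the same box.
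\end{remark}

\appendix
\section{Technical Lemmas}

The first lemma is classical; see \cite[Lemma 3.3]{STD}.

\begin{lemma}[Lindstr\"om--Gessel--Viennot]\label{lem:LGV}
Let $U,P\subseteq[n]$ have equal size. Then $\det T_{U,P}$ is the sum, over all systems of vertex-disjoint directed paths that join $U$ bijectively to $P$, of the sign of the bijection times the product of the weights of the edges used.
\end{lemma}

The second lemma uses $m$, $\tau$ and $\theta$ from Section~\ref{sec:random}.

\begin{lemma}\label{lem:det}
Let $M$ be a square matrix of order at most $\min(m,n)$, with entries at most $nK^2$ in absolute value and $|\det M|\ge\tau^m$. Then $\|Mx\|_\infty\ge\theta\|x\|$ for all $x$.
\end{lemma}

\begin{proof}
Every singular value of $M$ is at most $(nK)^2$. So the smallest is at least $\tau^m(nK)^{-2(m-1)}$. Therefore
\[
\|Mx\|_\infty\ge\|Mx\|/\sqrt n\ge\tau^m(nK)^{-2m}\|x\|\ge\theta\|x\| .\qedhere
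\]
\end{proof}

\end{document}
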